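# A self-adaptive cutting plane algorithm for bilevel pseudo-monotone variational inequalities, with a geometric rate for finite-dimensional subanalytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable bilevel variational inequalities in a Hilbert space. The lower-level mapping is continuous, pseudo-monotone and satisfies a weak closedness condition, and the upper-level mapping is continuous and monotone. We give an algorithm that uses no constant of the problem and converges strongly if the upper level is strongly monotone or the lower level has a Hölder error bound. In dimension $d$, under Hölder continuity and Hölder error bounds with unknown exponents, its error after $N$ evaluations of the mappings and of the projection is $O(e^{-cN/d})$. These regularity assumptions hold for all continuous subanalytic data, so for such data neither Lipschitz continuity nor strong monotonicity is needed. We also show that, under the regularity assumptions, the order $N/d$ of the exponent is optimal among deterministic methods, and that without them no rate can be guaranteed.

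**Key Words and Phrases:** Bilevel variational inequality, pseudo-monotone mapping, cutting plane method, strong convergence, geometric convergence, error bound.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 49J40, 65K15, 90C60.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,F:H\to H$. We write $S=VI(C,A)$ for the set of solutions of
$$\text{find } q\in C \text{ such that } \langle Aq,x-q\rangle\ge 0,\quad \forall x\in C. \tag{VIP}$$
Our subject is the bilevel problem
$$\text{find } x^*\in S \text{ such that } \langle Fx^*,p-x^*\rangle\ge 0,\quad \forall p\in S, \tag{BVIP}$$
whose solution set is denoted by $\Omega$.

Many methods for the (BVIP) descend from the extragradient method of Korpelevich [9]. For pseudo-monotone Lipschitz $A$, strongly convergent versions were given by Thong, Triet, Li and Dong [24] and by Tan, Liu and Qin [22]. Building on Thong, Shehu and Iyiola [23], Luo, Fan and Li [12] removed the Lipschitz condition on $A$ by means of the scheme
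$$\begin{cases} w_n=x_n+\delta_n(x_n-x_{n-1}),\\ z_n=P_{Q_n}w_n,\\ x_{n+1}=z_n-\alpha_n\tau Fz_n. \end{cases} \tag{1.1}$$
Here $Q_n\supset S$ is a half-space found by an Armijo rule, $\delta_n\in[0,\delta]$ is a safeguarded inertial parameter, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their Theorem 3.7 gives strong convergence when $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous on $C$, and $F$ is strongly monotone and Lipschitz. It gives no rate. In fact, the errors of (1.1) are never summable when $Fx^*\ne0$ (Remark 3.12).

Rates for the (BVIP) have mostly been obtained for monotone Lipschitz mappings. Regularized extragradient methods reduce the lower and upper gap functions at the rates $O(N^{-t})$ and $O(N^{t-1})$, where $t\in(0,1)$. Faster rates are known under additional assumptions such as weak sharpness. See Samadi and Yousefian [19], the account in [6], and the recent papers [3, 7].

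For single-level problems in finite dimensions, cutting plane methods have complexity logarithmic in the accuracy. See Lüthi [13] and Nemirovski, Onn and Rothblum [14] for monotone mappings, and Anagnostides, Farina, Sandholm and Zhang [1] for Lipschitz mappings with a Minty solution. These results do not apply directly to the (BVIP), whose feasible set $S$ is unknown and usually has empty interior. This suggests the following question.

**Can one algorithm converge strongly under the assumptions of [12], and also converge geometrically on a broad class of non-Lipschitz problems?**

We show that it can. Our results are as follows.

1. Let $A$ be continuous and pseudo-monotone, with a closedness property weaker than sequential weak continuity. Let $F$ be continuous and monotone, and let $\Omega\neq\emptyset$. Our algorithm converges strongly if $F$ is strongly monotone or the (VIP) has a Hölder error bound (Theorem 3.7). This covers every problem treated in [12, Theorem 3.7].
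2. Under Hölder continuity and Hölder error bounds, the error after $N$ evaluations is $O(N^{-c})$ in any Hilbert space and $O(e^{-cN/d})$ in dimension $d$ (Theorem 3.8). The algorithm is not given the exponents or the constants. In particular, the whole sequence converges geometrically on every finite-dimensional subanalytic problem of the above type, even when $\Omega$ is not a singleton (Corollary 3.9).
3. Under the assumptions of Theorem 3.8, no deterministic method improves the order $N/d$. Without regularity, no deterministic method has a guaranteed rate, even in the plane (Theorem 4.2).

Cost is measured by the number of evaluations of $A$, $F$ and $P_C$, in exact arithmetic. Between evaluations our algorithm does much more work than (1.1), since it stores cuts, solves finite-dimensional convex programs and computes centroids. The centroids can be replaced by explicit ellipsoid updates, at the price of $d^2$ in place of $d$ (Remark 3.10).

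Several ingredients are borrowed. Centroid cuts are due to Levin [10] and Newman [16], and the line search is that of Solodov and Svaiter [20]. The use of an extragradient-type step to obtain cuts of positive depth in a volume argument is taken from [1], and averaging by an accuracy certificate from [14]; these two papers are the closest to ours in method. We also use shrinking projections [21], slowly vanishing regularization [4] and proximal terms [17]. Adaptation to an unknown Hölder error bound by restarts appears, for convex minimization, in [18]. Our lower bounds follow the resisting oracle principle of Nemirovski and Yudin [15]. What we add is a two-level certificate, an acceptance test that yields convergence of the whole sequence with unknown exponents, and a construction of hard pseudo-monotone problems.

Section 2 collects the tools. Section 3 presents the algorithm and its analysis, Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

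## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(a,R)$ for a closed ball, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. Recall that
$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad x\in H,\ y\in D. \tag{2.1}$$
Consequently, if $T:H\to H$, $x\in D$ and $e=x-P_D(x-Tx)$, then
$$\langle Tx,e\rangle\ge\|e\|^2, \tag{2.2}$$
and $e=0$ exactly when $x\in VI(D,T)$.

**Definition 2.1.** A mapping $T:H\to H$ is called

1. *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
2. *strongly monotone* with modulus $\eta>0$ if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
3. *pseudo-monotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.

**Definition 2.2.** Let $VI(D,T)\ne\emptyset$. The pair $(T,D)$ has a *Hölder error bound* if for every bounded $E\subset D$ there are $K>0$ and $\kappa\in(0,1]$ such that
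$$\operatorname{dist}(x,VI(D,T))\le K\|x-P_D(x-Tx)\|^\kappa,\qquad x\in E.$$
The pair is *regular* if $K$ and $\kappa$ can be chosen so that also $\|Tx-Ty\|\le K\|x-y\|^\kappa$ on $E$. It is *$\kappa$-regular* if the same $\kappa$ works for all bounded $E$.

**Lemma 2.3** (Minty; cf. [8]). *Let $T$ be continuous and $q\in D$. If $\langle Tp,p-q\rangle\ge0$ for all $p\in D$ near $q$, then $q\in VI(D,T)$. If $T$ is also pseudo-monotone, then every $q\in VI(D,T)$ satisfies this inequality for all $p\in D$, and $VI(D,T)$ is closed and convex.*

*Proof.* For the first assertion take $p=q+t(x-q)$ with $x\in D$, divide by $t$ and let $t\downarrow0$. The second is the definition of pseudo-monotonicity. Together they express $VI(D,T)$ as the intersection of $D$ with a family of closed half-spaces. □

**Lemma 2.4** ([11, Lemma 5.12]). *For a probability distribution on $\mathbb R^d$ with a log-concave density, every closed half-space containing the mean has probability at least $1/e$.*

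Let $L\subset H$ be a finite intersection of closed half-spaces, with nonempty interior, and let $a\in H$. Take a finite-dimensional subspace $V$ containing the normals of these half-spaces, and a standard Gaussian vector $\xi$ in $V$. The *Gaussian centroid* of $L$ is
$$c_a(L)=\mathbb E\,[\,a+\xi\mid a+\xi\in L\,].$$
The conditioning event has positive probability because $L+V^\perp=L$. Enlarging $V$ adds an independent component of mean zero, so $c_a(L)$ does not depend on $V$.

A mapping is *subanalytic* if its graph is subanalytic [2]. Semialgebraic and real analytic mappings are examples.

**Lemma 2.5.** *Let $D\subset\mathbb R^d$ be closed, convex and subanalytic. Let $T:\mathbb R^d\to\mathbb R^d$ be continuous and subanalytic, with $VI(D,T)\neq\emptyset$. Then $VI(D,T)$ is subanalytic and $(T,D)$ is regular.*

*Proof.* We use two standard facts. First, a bounded set defined by a first-order formula from bounded subanalytic sets is subanalytic [5]. Second, if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le K|f|^\kappa$ for some $K>0$ and $\kappa\in(0,1]$. This is the Łojasiewicz inequality [2, Theorem 6.4].

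Let $B$ be a closed ball meeting $VI(D,T)$. On any bounded set, $P_D$ agrees with the projection onto the intersection of $D$ with a large ball. Hence $f(x)=\|x-P_D(x-Tx)\|$ is subanalytic on $D\cap B$, and so is its zero set $VI(D,T)\cap B$. Apply the Łojasiewicz inequality to $f$ and $g=\operatorname{dist}(\cdot,VI(D,T)\cap B)$. Then apply it to $\|x-y\|$ and $\|Tx-Ty\|$ on $(D\cap B)^2$. □

## 3. Main results

The following assumptions are in force throughout this section.

**Condition 3.1.**

1. $C$ is nonempty, closed and convex, and $\Omega\ne\emptyset$.
2. $A:H\to H$ is continuous and pseudo-monotone. Moreover, if $v_k\in C$, $v_k\rightharpoonup q$ and $Av_k\to0$, then $q\in S$.
3. $F:H\to H$ is continuous and monotone.

We let $\eta$ be the modulus of $F$ if $F$ is strongly monotone, and put $\eta=0$ otherwise. We write $r(v)=\|v-P_C(v-Av)\|$. By Lemma 2.3, $S$ and $\Omega$ are closed and convex.

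**Remark 3.2.** The last requirement in Condition 3.1(2) holds if $A$ is sequentially weakly continuous on $C$ or if $\dim H<\infty$, since then $Aq=0$. By Lemma 2.3 it also holds if $A$ is monotone. If $F$ is strongly monotone, then $S\ne\emptyset$ implies that $\Omega$ is a singleton [8, Chapter III]. Thus the assumptions of [12] imply Condition 3.1.

The algorithm is built on a procedure with four inputs: a center $a\in H$, a radius $R\ge1$, a weight $\mu\in[0,1]$ and a tolerance $\varepsilon\in(0,1)$. Put $Gx=Fx+\mu(x-a)$. To each $w\in H$ we attach an affine function $s$, called the *cut at $w$*.

**Type 0.** If $\|w-a\|>R+1$, put
$$s(x)=\frac{\langle w-a,x-a\rangle}{\|w-a\|}-R.$$

Otherwise compute $v=P_Cw$ and $z=P_C(v-Av)$. Put $\nu=(w-v)/\|w-v\|$, with $\nu=0$ if $w=v$, and distinguish two cases.

**Type 1.** If $\|v-z\|>\varepsilon$, let $y=v-\varepsilon^m(v-z)$, where $m$ is the least nonnegative integer for which
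$$\langle Ay,v-z\rangle\ge\tfrac12\|v-z\|^2. \tag{3.1}$$
Put $s(x)=\langle Ay,x-y\rangle+\|Ay\|\langle\nu,x-v\rangle$.

**Type 2.** If $\|v-z\|\le\varepsilon$, put $s(x)=\varepsilon+\langle Gv,x-v\rangle+\|Gv\|\langle\nu,x-v\rangle$.

---

**Procedure $\mathcal P(a,R,\mu,\varepsilon)$**

**Initialization:** Put $Q_0=B(a,R)$, $L_0=H$ and $i=1$.

**Step 1.** Take $w_i=P_{Q_{i-1}}a$ if $i$ is odd, and $w_i=c_a(L_{i-1})$ if $i$ is even.

**Step 2.** Compute the cut $s_i$ at $w_i$, and put
$$Q_i=Q_{i-1}\cap\{s_i\le0\},\qquad L_i=L_{i-1}\cap\{s_i\le s_i(w_i)\}.$$
If $Q_i\ne\emptyset$, increase $i$ by one and return to Step 1.

**Step 3.** Choose $\lambda_1,\dots,\lambda_i\ge0$ such that $\sum_l\lambda_ls_l>0$ on $B(a,R)$. Let $U$ be the set of indices of the cuts of type 2, and let $\Lambda=\sum_{l\in U}\lambda_l$. If $\Lambda>0$, return
$$u=\Lambda^{-1}\sum_{l\in U}\lambda_lv_l,\qquad v_l=P_Cw_l.$$
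Otherwise return no point.

---

**Algorithm 1**

**Initialization:** Take any $x_1\in H$. Put $\mu_1=1$ and $\varepsilon_n=2^{-3^n}$ for $n\ge1$.

**Iterative Steps:** Given $x_n$ and $\mu_n$, proceed as follows.

**Step 1.** Run $\mathcal P(x_1,R,2^{-n^2},2^{-n^3})$ for $R=1,2,\dots$, until it returns a point in $B(x_1,R-1)$. Denote this point by $u_n$ and this radius by $R_n$.

**Step 2.** Run $\mathcal P(x_n,2,\varepsilon_n^{1/j},\varepsilon_n)$ for $j=1,\dots,n$, stopping at the first $j$ for which it returns a point $u$ with
$$\|u-x_n\|\le\mu_n^{1/j}. \tag{3.2}$$
If there is such a $j$, put $x_{n+1}=u$ and $\mu_{n+1}=\varepsilon_n^{1/j}$.

**Step 3.** If there is no such $j$, put $x_{n+1}=u_n$ and $\mu_{n+1}=2^{-n^2}$.

---

Step 1 supplies a reliable approximation of modest accuracy. Step 2 tries to refine the current point to a much higher accuracy while moving it very little. Since $3^n\ge n^3$, we always have
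$$\varepsilon_n\le\mu_{n+1}\le2^{-n^2}. \tag{3.3}$$

The analysis rests on four lemmas. The *depth* of a cut $s$ at $w$ is $s(w)/\|\nabla s\|$, read as $+\infty$ if $\nabla s=0$.

**Lemma 3.3.** *Inequality (3.1) holds whenever $\|Ay-Av\|\le\varepsilon/2$, so the line search is finite. Every cut satisfies $s(w)>0$. Cuts of types 0, 1 and 2 have depth at least*
$$1,\qquad \frac{\varepsilon^{m+2}}{4\|Ay\|},\qquad \frac{\varepsilon}{2\|Gv\|},$$
*respectively. For $p\in S\cap B(a,R)$, we have $s(p)\le0$ for types 0 and 1, and $s(p)\le\varepsilon+\langle Gv,p-v\rangle$ for type 2.*

*Proof.* The first assertion follows from (2.2), the inequality $\|v-z\|>\varepsilon$ and the continuity of $A$. The assertions about type 0 are clear.

Note that $\langle\nu,w-v\rangle=\|w-v\|$. For type 1 this gives
$$s(w)\ge\langle Ay,v-y\rangle\ge\tfrac12\varepsilon^{m+2},\qquad \|\nabla s\|\le2\|Ay\|.$$
For type 2 it gives $s(w)\ge\varepsilon$ and $\|\nabla s\|\le2\|Gv\|$. Finally, $\langle\nu,p-v\rangle\le0$ by (2.1), and $\langle Ay,p-y\rangle\le0$ by Lemma 2.3, because $y\in C$. □

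**Lemma 3.4.** *The procedure is well defined and terminates. Any returned point is a convex combination of points $v\in P_C(B(a,R+1))$ with $r(v)\le\varepsilon$. If $S\cap B(a,R)\ne\emptyset$, then a point $u$ is returned, and*
$$\langle Fp,u-p\rangle+\eta\|u-p\|^2+\mu\langle u-a,u-p\rangle\le\varepsilon,\qquad p\in S\cap B(a,R). \tag{3.4}$$
*If $\mu>0$ and $p\in\Omega\cap B(a,R)$, then*
$$\|u-a\|^2+\|u-p\|^2\le\|p-a\|^2+\frac2\mu\bigl(\varepsilon+\|Fp\|\operatorname{dist}(u,S)\bigr). \tag{3.5}$$
*Moreover, Step 1 of Algorithm 1 terminates.*

*Proof.* Since $s_l(w_l)>0$, every point of $Q_i$ is interior to $L_i$. So the trial points are defined as long as $Q_i\ne\emptyset$. For odd indices $i<i'$, (2.1) gives
$$\|w_{i'}-a\|^2\ge\|w_i-a\|^2+\|w_{i'}-w_i\|^2. \tag{3.6}$$
Also, $\|w_{i'}-w_i\|$ is at least the depth of $s_i$, because $s_i(w_{i'})\le0$.

Suppose that the procedure never stops. The odd trial points lie in $B(a,R)$, so by (3.6) they form a Cauchy sequence. The corresponding points $v_i$ and $z_i$ then converge, and the segments $[v_i,z_i]$ lie in a compact set. On this set $A$ is uniformly continuous, and $A$ and $G$ are bounded. By Lemma 3.3, the exponents $m$ of the odd cuts are bounded, and their depths are bounded away from zero. This contradicts the Cauchy property.

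When $Q_i=\emptyset$, the set $\{(s_1(x),\dots,s_i(x)):x\in B(a,R)\}$ misses the nonpositive orthant of $\mathbb R^i$. This set is convex, and it is compact because the ball is weakly compact. Strict separation yields the weights required in Step 3. The description of a returned point is immediate from the definition of type 2.

Let $p\in S\cap B(a,R)$. By Lemma 3.3,
$$0<\sum_l\lambda_ls_l(p)\le\sum_{l\in U}\lambda_l\bigl(\varepsilon-\langle Gv_l,v_l-p\rangle\bigr).$$
In particular $\Lambda>0$. By the monotonicity of $F$,
$$\langle Gv,v-p\rangle\ge\langle Fp,v-p\rangle+\eta\|v-p\|^2+\mu\langle v-a,v-p\rangle.$$
The right-hand side is convex in $v$, so Jensen's inequality gives (3.4).

For $p\in\Omega$ and any $x\in H$, we have
$$\langle Fp,x-p\rangle\ge\langle Fp,x-P_Sx\rangle\ge-\|Fp\|\operatorname{dist}(x,S). \tag{3.7}$$
Together with (3.4) and the identity $2\langle u-a,u-p\rangle=\|u-a\|^2+\|u-p\|^2-\|p-a\|^2$, this gives (3.5).

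Finally, fix $n$ and $p\in\Omega$. Since $\operatorname{dist}(u,S)\le\|u-p\|$, inequality (3.5) bounds the points returned in Step 1 of Algorithm 1 independently of $R\ge\|p-x_1\|$. So they lie in $B(x_1,R-1)$ for large $R$. □

**Lemma 3.5.** *Suppose that the runs $\mathcal P(a^k,R,\mu^k,\varepsilon^k)$ return points $u^k$, where $a^k\to a$, $\mu^k\to0$ and $\varepsilon^k\to0$. Then $\{u^k\}$ is bounded and its weak cluster points lie in $S$. If also $\|u^k-a^k\|\le R-1$ for all $k$, then they lie in $\Omega\cap B(a,R-1)$.*

*Proof.* We first show that
$$v_k\in C,\quad v_k\rightharpoonup q,\quad r(v_k)\to0\quad\Longrightarrow\quad q\in S. \tag{3.8}$$
If $\liminf\|Av_k\|=0$, this follows from Condition 3.1(2). Otherwise fix $x\in C$ and put $z_k=P_C(v_k-Av_k)$. By (2.1),
$$\langle Av_k,z_k-x\rangle\le\langle v_k-z_k,z_k-x\rangle\le\langle v_k-z_k,v_k-x\rangle.$$
Therefore
$$\langle Av_k,v_k-x\rangle\le b_k:=r(v_k)\bigl(\|Av_k\|+\|v_k-x\|\bigr). \tag{3.9}$$
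The points $x^k=x+b_kAv_k/\|Av_k\|^2$, defined for large $k$, converge to $x$ and satisfy $\langle Av_k,x^k-v_k\rangle\ge0$. Pseudo-monotonicity gives $\langle Ax^k,x^k-v_k\rangle\ge0$, and in the limit $\langle Ax,x-q\rangle\ge0$. Since $q\in C$, Lemma 2.3 proves (3.8).

The sequence $\{u^k\}$ is bounded by Lemma 3.4. Pass to a subsequence with $u^k\rightharpoonup q$. If $q\notin S$, there is $g\in H$ with $\langle g,q\rangle>\sup_{p\in S}\langle g,p\rangle$. Among the points averaged to form $u^k$, choose $v_k$ with $\langle g,v_k\rangle\ge\langle g,u^k\rangle$. The bounded sequence $\{v_k\}$ has a weak cluster point $q'$ with $\langle g,q'\rangle\ge\langle g,q\rangle$. But $q'\in S$ by (3.8), a contradiction.

Under the additional assumption, $\|q-a\|\le R-1$. Every $p\in S$ with $\|p-q\|<1$ then lies in $B(a^k,R)$ for large $k$. Passing to the limit in (3.4) gives $\langle Fp,q-p\rangle\le0$. Hence $q\in\Omega$ by Lemma 2.3. □

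From now on, an *evaluation* means one evaluation of $A$, $F$ or $P_C$.

**Lemma 3.6.** *Suppose that, on bounded subsets of $C$, $A$ is Hölder continuous and $F$ is bounded. Consider runs of $\mathcal P$ with $\|a\|,R\le R_0$. Their points $v,z,y$ lie in a fixed bounded subset of $C$. Let $\kappa$ be a Hölder exponent of $A$ on that set, and put $M=\lceil2/\kappa\rceil$. Then there is $\bar\varepsilon>0$ such that every such run with $\varepsilon\le\bar\varepsilon$ uses at most $(M+4)k$ evaluations, where the number $k$ of its cuts satisfies*
$$k\le2+2R^2\varepsilon^{-2M-6}.$$
*If $\dim H=d<\infty$, then also $k\le7(M+3)\,d\ln(1/\varepsilon)$.*

*Proof.* The points $v$ lie in $P_C(B(0,2R_0+1))$, and $A$ is bounded on bounded subsets of $C$. Hence $z$, $y$, $Ay$ and $Gv$ are uniformly bounded.

For $y=v-\varepsilon^M(v-z)$ and small $\varepsilon$, we have $\|Ay-Av\|=O(\varepsilon^2)\le\varepsilon/2$. By Lemma 3.3, $m\le M$ in every line search. Thus each cut costs at most $M+4$ evaluations and, for small $\varepsilon$, has depth at least $\rho=\varepsilon^{M+3}$. By (3.6) there are at most $1+R^2/\rho^2$ odd indices, which gives the first bound.

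Now let $\dim H=d$, and let $\gamma$ be the Gaussian measure on $H$ with mean $a$ and identity covariance. For even $i\le k-1$ we have $\nabla s_i\ne0$, because $Q_i\ne\emptyset$. The point $w_i$ is the mean of $\gamma$ conditioned on $L_{i-1}$, and this conditioned measure is log-concave. Lemma 2.4 gives
$$\gamma(L_i)\le(1-1/e)\gamma(L_{i-1})\le e^{-1/3}\gamma(L_{i-1}).$$
Hence $\gamma(L_{k-1})\le e^{-(k-2)/6}$.

Take $p\in Q_{k-1}$. For $x\in B(p,\rho)$ and $i\le k-1$, we have $s_i(x)\le\rho\|\nabla s_i\|\le s_i(w_i)$. So $B(p,\rho)\subset L_{k-1}$. This ball lies in $B(a,R+1)$ and contains a cube of side $2\rho/\sqrt d$. Therefore
$$\gamma(L_{k-1})\ge(2\pi)^{-d/2}e^{-(R+1)^2/2}\Bigl(\frac{2\rho}{\sqrt d}\Bigr)^d\ge e^{-(R+1)^2/2}\Bigl(\frac{\rho}{\sqrt{2d}}\Bigr)^d.$$
Comparing the two estimates gives $k\le2+3(R+1)^2+6d\ln(\sqrt{2d}/\rho)$. This implies the second bound for small $\varepsilon$. □

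We first establish strong convergence.

**Theorem 3.7.** *Let Condition 3.1 hold, and suppose that*

(a) *$F$ is strongly monotone, or*

(b) *$(A,C)$ has a Hölder error bound.*

*Then the radii $R_n$ are bounded, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to a solution of the (BVIP).*

*Proof.* Put $p^*=P_\Omega x_1$. We argue in three steps.

**Step 1.** Fix an integer $R\ge\|p^*-x_1\|$. Let $u_n^R$ be the point returned by $\mathcal P(x_1,R,2^{-n^2},2^{-n^3})$, whether or not the algorithm makes this run. We claim that
$$\limsup_{n\to\infty}\bigl(\|u_n^R-x_1\|^2+\|u_n^R-p^*\|^2\bigr)\le\|p^*-x_1\|^2. \tag{3.10}$$
By Lemma 3.5, $\{u_n^R\}$ is bounded and its weak cluster points lie in $S$. Hence $\liminf\langle Fp^*,u_n^R-p^*\rangle\ge0$. In case (a), inequality (3.4) now gives $u_n^R\to p^*$, and (3.10) follows.

In case (b), Lemma 3.4 and the convexity of $\operatorname{dist}(\cdot,S)$ give $\operatorname{dist}(u_n^R,S)\le K2^{-\kappa n^3}$, with $K$ and $\kappa>0$ independent of $n$. The last term of (3.5) is then $O(2^{n^2-\kappa n^3})$, which proves (3.10).

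**Step 2.** We show that $u_n\to p^*$. Fix an integer $R^*\ge\|p^*-x_1\|+2$. By (3.10), $u_n^{R^*}\in B(x_1,R^*-1)$ for large $n$. So $R_n\le R^*$ for large $n$.

Every subsequence therefore has a further subsequence along which $R_n$ equals a constant $R$ and $u_n\rightharpoonup q$. By Lemma 3.5, $q\in\Omega\cap B(x_1,R-1)$. Thus, along this subsequence,
$$\|p^*-x_1\|\le\|q-x_1\|\le\liminf\|u_n-x_1\|\le R.$$
So (3.10) applies to $u_n=u_n^R$, and it forces $u_n\to p^*$ along the subsequence. Hence the whole sequence $\{u_n\}$ converges to $p^*$.

**Step 3.** Whenever $x_{n+1}$ is produced by Step 2 of the algorithm, (3.2) and (3.3) give
$$\|x_{n+1}-x_n\|\le\mu_n^{1/n}\le\min\{1,2^{2-n}\}.$$
Suppose that Step 3 of the algorithm is used infinitely often. For large $n$, let $m$ be the last index below $n$ at which it is used. Then $m\to\infty$ as $n\to\infty$, and
$$\|x_n-p^*\|\le\|u_m-p^*\|+2^{2-m}\to0.$$
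If it is used only finitely often, then $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$ by Lemma 3.5, applied with centers $x_n$, radius $2$ and returned points $x_{n+1}$. □

We now turn to the rate. Let $\hat x_N$ be the last iterate $x_n$ whose computation requires at most $N$ evaluations in total.

**Theorem 3.8.** *Let Condition 3.1 hold, let $(A,C)$ be regular, and let $F$ be bounded on bounded subsets of $C$. Suppose that $F$ is strongly monotone or that $(F,S)$ is regular. Then $x_n\to x^*\in\Omega$, and there are $K,c>0$ such that*
$$\|\hat x_N-x^*\|\le KN^{-c},\qquad N\ge1.$$
*If $\dim H=d<\infty$, then*
$$\|\hat x_N-x^*\|\le Ke^{-cN/d},\qquad N\ge1. \tag{3.11}$$
*If the pairs assumed to be regular are $\kappa$-regular, then $c$ can be chosen to depend only on $\kappa$. The constant $K$ may depend on the problem and on the generated sequence.*

*Proof.* By Theorem 3.7, $x_n\to x^*\in\Omega$, and all runs have bounded centers and radii. So all points considered below lie in a fixed bounded set. Let $\kappa\in(0,1]$ be an exponent that serves in all the regularity assumptions on that set. The letter $K$ denotes constants independent of $n$. Put
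$$\beta=\kappa^3/4,\qquad J=\lceil2/\beta\rceil,\qquad M=\lceil2/\kappa\rceil.$$
As in the previous proof, a point $u$ returned by a run with tolerance $\varepsilon$ satisfies
$$\operatorname{dist}(u,S)\le K\varepsilon^\kappa. \tag{3.12}$$

**Step 1.** We show that, for large $n$,
$$\operatorname{dist}(x_n,\Omega)\le K\mu_n^\beta. \tag{3.13}$$
For $n\ge2$, the point $x_n$ was returned by a run with weight $\mu_n$ and tolerance at most $\mu_n$, whose ball contains $B(x_n,1)$. Hence (3.12) and (3.4) give $\operatorname{dist}(x_n,S)\le K\mu_n^\kappa$ and
$$\langle Fp,x_n-p\rangle+\eta\|x_n-p\|^2\le K\mu_n,\qquad p\in S\cap B(x_n,1). \tag{3.14}$$
If $\eta>0$, take $p=x^*$ and use (3.7). This gives $\|x_n-x^*\|^2\le K\mu_n^\kappa$, and (3.13) follows.

Suppose instead that $(F,S)$ is regular. Put
$$\bar x=P_Sx_n,\qquad e=\bar x-P_S(\bar x-F\bar x),\qquad t=\mu_n^{\kappa/2},\qquad p=\bar x-te.$$
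The vectors $e$ are bounded, so $p\in S\cap B(x_n,1)$ for large $n$. By (3.14),
$$t\langle Fp,e\rangle=\langle Fp,\bar x-p\rangle\le K\mu_n+\|Fp\|\,\|\bar x-x_n\|\le K\mu_n^\kappa.$$
By (2.2) and the Hölder continuity of $F$,
$$\|e\|^2\le\langle Fp,e\rangle+\|F\bar x-Fp\|\,\|e\|\le K\mu_n^\kappa/t+Kt^\kappa\le K\mu_n^{\kappa^2/2}.$$
The error bound for $(F,S)$ gives $\operatorname{dist}(\bar x,\Omega)\le K\mu_n^\beta$, and (3.13) follows again.

**Step 2.** We show that, for large $n$, test (3.2) is passed with some $j\le J$. Let $n\ge J$ be large, and suppose that the value $j=J$ is reached. The ball $B(x_n,2)$ contains $P_\Omega x_n$, so the run returns a point $u$. By (3.5) and (3.12),
$$\|u-x_n\|^2\le\operatorname{dist}(x_n,\Omega)^2+K\varepsilon_n^{\kappa-1/J}.$$
Here $1/J\le\kappa/2$, and $\varepsilon_n=\varepsilon_{n-1}^3\le\mu_n^3$ by (3.3). With (3.13), this yields $\|u-x_n\|\le K\mu_n^\beta$. Since $1/J\le\beta/2$ and $\mu_n\to0$, the last quantity is at most $\mu_n^{1/J}$ for large $n$. This proves the claim.

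Consequently, for all large $n$, we have $\mu_n\le\varepsilon_{n-1}^{1/J}$ and
$$\|x_{n+1}-x_n\|\le\mu_n^{1/J}\le\varepsilon_n^{1/(3J^2)}.$$
Summing the tail and enlarging $K$, we obtain
$$\|x_n-x^*\|\le K\varepsilon_n^{1/(3J^2)},\qquad n\ge1. \tag{3.15}$$

**Step 3.** Let $N_n$ be the number of evaluations in iterations $1,\dots,n$. For large $n$, iteration $n$ consists of a bounded number of runs with tolerance $2^{-n^3}\ge\varepsilon_n$ and at most $J$ runs with tolerance $\varepsilon_n$. Lemma 3.6 gives
$$N_n\le K\varepsilon_n^{-2M-6}. \tag{3.16}$$
If $\dim H=d$, the runs of the first kind cost $O(n^3)=o(\ln(1/\varepsilon_n))$ evaluations. So for large $n$, iteration $n$ costs at most $b\,d\ln(1/\varepsilon_n)$, where $b=8J(M+3)(M+4)$. Since $\ln(1/\varepsilon_n)=3^n\ln2$,
$$N_n\le K+2b\,d\ln(1/\varepsilon_n). \tag{3.17}$$
If $\hat x_N=x_n$, then $N<N_n$. Thus (3.16) gives $\varepsilon_n\le KN^{-1/(2M+6)}$, and (3.17) gives $\varepsilon_n\le Ke^{-N/(2bd)}$. Substituting into (3.15) proves both estimates. The numbers $J$, $M$ and $b$ depend only on $\kappa$. □

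For subanalytic problems no error bound has to be checked.

**Corollary 3.9.** *Let $C\subset\mathbb R^d$ be closed, convex and subanalytic, and let $A:\mathbb R^d\to\mathbb R^d$ be continuous, pseudo-monotone and subanalytic. Let $F$ be continuous, and either strongly monotone, or monotone and subanalytic. If the (BVIP) has a solution, then Algorithm 1 converges to a solution $x^*$, and (3.11) holds for some $K,c>0$.*

*Proof.* Condition 3.1 holds by Remark 3.2, and $F$ is bounded on bounded sets. By Lemma 2.5, $(A,C)$ is regular and $S$ is subanalytic. If $F$ is subanalytic, the same lemma shows that $(F,S)$ is regular. Now apply Theorem 3.8. □

**Remark 3.10.** Exact centroids are expensive to compute. In $\mathbb R^d$, the even trial points may instead be the centers of the classical ellipsoid method [15], started from $B(a,R+1)$ and updated with the half-spaces $\{s_i\le s_i(w_i)\}$ for even $i$. Each update multiplies the volume by at most $e^{-1/(2d+2)}$, and the ball $B(p,\rho)$ in the proof of Lemma 3.6 remains inside the ellipsoids. Hence $k\le2+4d(d+1)\ln((R+1)/\rho)$. No other estimate uses the choice of the even points. So the results above remain valid, with $d^2$ in place of $d$ in (3.11).

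**Remark 3.11.** No error bound is needed if accuracy is measured by gap functions. Let $\dim H=d$, let $A$ be monotone and Hölder continuous on bounded sets, and let $B(a,R)$ meet $S$. As $\varepsilon\to0$, the run $\mathcal P(a,R,0,\varepsilon)$ uses $O(d\ln(1/\varepsilon))$ evaluations. By (3.4), (3.9) and the monotonicity of $A$, the returned point satisfies
$$\sup_{p\in S\cap B(a,R)}\langle Fp,u-p\rangle\le\varepsilon,\qquad \sup_{x\in C\cap B(a,R)}\langle Ax,u-x\rangle\le K\varepsilon.$$

**Remark 3.12.** Suppose that the sequence generated by (1.1) converges to a solution $x^*$ with $Fx^*\ne0$, and put $e_n=\|x_n-x^*\|$. Since $\|z_n-x^*\|\le\|w_n-x^*\|$, we have $z_n\to x^*$ and
$$\alpha_n\tau\|Fz_n\|=\|x_{n+1}-z_n\|\le e_{n+1}+(1+\delta)e_n+\delta e_{n-1}.$$
As $\sum\alpha_n=\infty$, it follows that $\sum e_n=\infty$. Thus the iterates of (1.1) do not converge geometrically on any such problem.

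## 4. Examples

The examples in this section show the limits of Theorem 3.8. We take $C=\mathbb R^d$ and $F=I$, and only $A$ is unknown. A *deterministic method* chooses query points $q_1,q_2,\dots$ and approximations $\hat x_0,\hat x_1,\dots$, where $q_{N+1}$ and $\hat x_N$ are arbitrary functions of $Aq_1,\dots,Aq_N$.

Both examples come from one construction. Let $f_0,f_1,\dots$ be strictly convex polynomials on $\mathbb R^d$ such that the sets $D_t=\{f_t\le0\}$ are nonempty and compact, and
$$f_t<0\ \text{ on } D_{t+1},\qquad \operatorname{diam}D_t\to0,\qquad \max_{D_t}\bigl(\|\nabla f_t\|+\|\nabla f_{t+1}\|\bigr)\to0. \tag{4.1}$$
Let $x^*$ be the common point of the sets $D_t$. Define $Ax^*=0$, and $Ax=\nabla f_0(x)$ for $x\notin D_0$. For $x\in D_t\setminus D_{t+1}$, define
$$Ax=(1-\sigma(x))\nabla f_t(x)+\sigma(x)\nabla f_{t+1}(x),\qquad \sigma(x)=\frac{-f_t(x)}{f_{t+1}(x)-f_t(x)}. \tag{4.2}$$
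Outside $D_N$, the mapping $A$ depends only on $f_0,\dots,f_N$.

**Lemma 4.1.** *The mapping $A$ is continuous and pseudo-monotone, and $x^*$ is its only zero.*

*Proof.* On the compact shell $\Sigma_t=\{f_t\le0\le f_{t+1}\}$, the denominator in (4.2) is positive. The formula gives $\nabla f_t$ where $f_t=0$ and $\nabla f_{t+1}$ where $f_{t+1}=0$. So the pieces agree on common boundaries, and $A$ is continuous away from $x^*$. Continuity at $x^*$ follows from (4.1).

For $x\in D_t\setminus D_{t+1}$, put $f^x=(1-\sigma(x))f_t+\sigma(x)f_{t+1}$. For $x\notin D_0$, put $f^x=f_0-f_0(x)$. Each $f^x$ is strictly convex, and
$$f^x(x)=0,\qquad \nabla f^x(x)=Ax,\qquad f^x(x^*)<0.$$
Hence $\langle Ax,x^*-x\rangle<0$ for $x\ne x^*$. So $x^*$ is the only zero, and the implication defining pseudo-monotonicity holds whenever one of the two points is $x^*$.

The functions $f_t$ and $f_{t+1}$ are both nonpositive on $D_{t+1}$ and both positive outside $D_t$. Between these sets, $f_t\le0<f_{t+1}$. Thus the sets $\{(1-\sigma)f_t+\sigma f_{t+1}\le0\}$ decrease from $D_t$ to $D_{t+1}$ as $\sigma$ runs from $0$ to $1$. It follows that the sets $D^x=\{f^x\le0\}$ are totally ordered by inclusion.

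Let $x,y\ne x^*$ be distinct, with $\langle Ax,y-x\rangle\ge0$. Strict convexity gives $f^x(y)>0$, so $D^y\not\subset D^x$. Hence $x\in D^x\subset D^y$, and $\langle Ay,x-y\rangle\le f^y(x)\le0$. □

For such a mapping, Condition 3.1 holds and $S=\Omega=\{x^*\}$.

**Theorem 4.2.** *Fix a deterministic method in $\mathbb R^d$.*

(a) *There is a pseudo-monotone mapping $A$ with a unique zero $x^*$ such that $(A,\mathbb R^d)$ is $1$-regular and*
$$\|\hat x_N-x^*\|\ge\tfrac1{50}\,10^{-N/d}\qquad\text{for all } N\ge0.$$

(b) *Let $d=2$, and let $\rho_N>0$ with $\rho_N\to0$. There is a continuous pseudo-monotone mapping $A$ with a unique zero $x^*$ such that $\|\hat x_N-x^*\|\ge\rho_N$ for infinitely many $N$.*

*Proof.* In both parts we choose the polynomials inductively so that $q_1,\dots,q_N\notin D_N$. Then $f_0,\dots,f_N$ determine the first $N$ answers. So $\hat x_N$ and $q_{N+1}$ are known before $f_{N+1}$ is chosen.

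(a) Put $\theta=1-1/(2d)$ and $\omega=\theta\,5^{-1/d}$. Since $\theta^d\ge1/2$, we have $\omega\ge10^{-1/d}$. Fix a positive even integer $m$ with $d\theta^m<1$. We construct boxes $\Pi_t$ with centers $c_t$ and half-sides $h_{t,1},\dots,h_{t,d}$, starting from $\Pi_0=[-1,1]^d$, and put
$$f_t(x)=\omega^{2t}\left(\sum_{i=1}^d\Bigl(\frac{x_i-c_{t,i}}{h_{t,i}}\Bigr)^m-1\right).$$
Then $D_t\subset\Pi_t$, and $f_t<0$ on the smaller box $c_t+\theta(\Pi_t-c_t)$.

Let $i\equiv t+1\pmod d$, and divide the smaller box into five equal closed slabs along coordinate $i$. Denote their thickness by $2h$. Any point is at distance less than $h$ from at most one of the first, third and fifth slabs. So one of these three is at distance at least $h$ from both $q_{t+1}$ and $\hat x_t$. Take it as $\Pi_{t+1}$.

By construction, every ratio $h_{t,i}/\omega^t$ lies in $(1/5,5)$ and is periodic in $t$ with period $d$. Moreover, the pair of rescaled polynomials
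$$\omega^{-2t}f_t(c_t+\omega^t\,\cdot),\qquad \omega^{-2t}f_{t+1}(c_t+\omega^t\,\cdot)$$
takes at most $3d$ values as $t$ varies. Hence (4.1) holds. Since $x^*\in\Pi_{N+1}$,
$$\|\hat x_N-x^*\|\ge\omega^{N+1}/5\ge\tfrac1{50}\,10^{-N/d}.$$

It remains to check $1$-regularity. On the rescaled shell $\omega^{-t}(\Sigma_t-c_t)$, the mapping $\omega^{-t}A(c_t+\omega^t\,\cdot)$ is given by one of finitely many formulas. Each formula is smooth near its compact shell and has no zero on it. Hence $A$ is Lipschitz on $\Sigma_t$ with a constant independent of $t$, and
$$\|Ax\|\ge c'\omega^t\ge c''\|x-x^*\|,\qquad x\in\Sigma_t,$$
with $c',c''>0$ independent of $t$. On $\{f_0\ge0\}$, the mapping $A=\nabla f_0$ is polynomial and has no zero. This proves the error bound with exponent $1$ on bounded sets.

A segment that avoids $x^*$ splits into finitely many subsegments, each lying in one shell or in $\{f_0\ge0\}$. Adding the Lipschitz estimates along it, and using continuity for segments through $x^*$, we see that $A$ is Lipschitz on bounded sets.

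(b) We take the sets $D_t$ to be ellipses, with $D_0$ the unit disc. We take each $f_t$ quadratic, scaled so that $\|\nabla f_t\|\le1/(t+1)$ on $D_0$. The construction proceeds in phases. Let $\Delta$ be the diameter of the ellipse with which a phase begins.

As long as $\rho_N\ge\Delta/4$, choose $D_{N+1}\subset\operatorname{int}D_N$ with $q_{N+1}\notin D_{N+1}$ and $\operatorname{diam}D_{N+1}>\Delta/2$. This is possible because $\operatorname{int}D_N$ contains a closed segment of length greater than $\Delta/2$ that misses $q_{N+1}$, and we may take a thin ellipse around that segment.

Eventually $\rho_N<\Delta/4$. Since $\operatorname{diam}D_N>\Delta/2$, a nonempty open subset of $D_N$ consists of points at distance greater than $\rho_N$ from $\hat x_N$. Inside it choose a disc $D_{N+1}$ of diameter at most $\Delta/2$ that misses $q_{N+1}$, and begin a new phase.

Then (4.1) holds, and $\|\hat x_N-x^*\|\ge\rho_N$ at the end of every phase. □

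On the problems of part (a), Theorem 3.8 gives (3.11) with an absolute constant $c$. So for $1$-regular problems, the exponent in (3.11) is optimal up to an absolute factor. These examples have infinitely many pieces, and we do not claim the same optimality within the subanalytic class.

## 5. Conclusions

Algorithm 1 converges strongly on every problem covered by [12, Theorem 3.7], and it needs neither uniform continuity of $A$ nor Lipschitz continuity of $F$. Under a lower-level Hölder error bound, monotonicity of $F$ suffices for solvable problems. For regular finite-dimensional problems, including all subanalytic ones that satisfy Condition 3.1, the error decreases geometrically in the number of evaluations. In the regular class, the dependence of the exponent on the dimension is optimal among deterministic methods. We do not know whether a geometric rate persists when $F$ is only pseudo-monotone.

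## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] E. Bierstone, P.D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. Inst. Hautes Études Sci., **67**(1988), 5-42.

[3] R.I. Boţ, E. Chenchene, D.A. Hulett, *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[4] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15**(2005), 555-572.

[5] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., **84**(1996), 497-540.

[6] P. Dvurechensky, A. Ebner, J.C. Schnebel, S. Shtern, M. Staudigl, *Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities*, arXiv:2602.13510.

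[7] *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.

[8] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[9] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. Mat. Metody, **12**(1976), 747-756.

[10] A.Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., **6**(1965), 286-290.

[11] L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, **30**(2007), 307-358.

[12] Y. Luo, J. Fan, S. Li, *A self-adaptive inertial algorithm for bilevel pseudo-monotone variational inequality problems with non-Lipschitz mappings*, Fixed Point Theory, **25**(2024), 213-228.

[13] H.-J. Lüthi, *On the solution of variational inequalities by the ellipsoid method*, Math. Oper. Res., **10**(1985), 515-522.

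[14] A. Nemirovski, S. Onn, U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35**(2010), 52-78.

[15] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] D.J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, **12**(1965), 395-398.

[17] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**(1976), 877-898.

[18] V. Roulet, A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., **30**(2020), 262-289.

[19] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., **35**(2025), 369-399.

[20] M.V. Solodov, B.F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., **37**(1999), 765-776.

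[21] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276-286.

[22] B. Tan, L. Liu, X. Qin, *Self adaptive inertial extragradient algorithms for solving bilevel pseudomonotone variational inequality problems*, Jpn. J. Ind. Appl. Math., **38**(2021), 519-543.

[23] D.V. Thong, Y. Shehu, O.S. Iyiola, *Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **84**(2020), 795-823.

[24] D.V. Thong, N.A. Triet, X.-H. Li, Q.-L. Dong, *Strong convergence of extragradient methods for solving bilevel pseudo-monotone variational inequality problems*, Numer. Algorithms, **83**(2020), 1123-1143.
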